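# Weighted Sums of Binned Data and Hampel's Problem for Densities: Pinsker's Bound Is Attainable with Bounded Sensitivity Only in Dimensions One and Two

Claude

*Autonomous unpublished manuscript*

*A density estimator has sensitivity at most $\Lambda$ if replacing one of $n$ observations moves it by at most $\Lambda/n$ in total variation. For every $\Lambda>1$, we find the exact asymptotic minimax mean integrated square error of all such estimators, linear or not, over a given Sobolev ball on $\mathbb R^d$ with a smooth homogeneous symbol. It is attained by frequency polygons whose weights have absolute sum at most $\Lambda$. The unconstrained minimax risk, Pinsker's bound, is attainable with bounded sensitivity if and only if $d\le2$. The relative excess risk decays exponentially in $\Lambda$ for $d=3$ and has exact order $\Lambda^{-6/(d-3)}$ for $d\ge4$. For the isotropic ball of order $\beta$, the limiting ratio of constrained to unconstrained risk has order $\max\{1,d/\log\Lambda\}^{\beta}$, uniformly in $d$ and $\Lambda\ge2$.*

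**Keywords** Bochner–Riesz kernel; Bounded influence; Frequency polygon; Minimax weights; Pinsker's bound; Stability.

**Mathematics Subject Classification** Primary 62G07; Secondary 62G20, 62G35.

## 1. Introduction

Suppose that a density on $\mathbb R^d$ is to be estimated from $n$ independent observations. An inexpensive method is to bin the data, form weighted sums of neighboring counts, and interpolate. For $d=1$ this gives the frequency polygons of Scott (1985), Jones et al. (1998), and Dong and Zheng (2001). Deng et al. (2014) computed the nonnegative weights on $r\le7$ bins that minimize the asymptotic mean integrated square error. Their error constant $C(r)$ falls from $0.3644$ at $r=3$ to $0.3527$ at $r=7$.

The sign restriction has a cost: the three weights $(-1/8,\,5/4,\,-1/8)$ give $0.3421$ in the same formula. What nonnegative weights offer in return is stability. If the absolute weights sum to $\Lambda$, replacing one observation moves the polygon by at most $\Lambda/n$ in total variation, and nonnegative weights are the case $\Lambda=1$. This property makes sense for any estimator, and it underlies Devroye's (1991) distribution-free concentration inequality for the $L_1$ error. We therefore ask how accurate an arbitrary estimator can be under a given bound $\Lambda$, and whether weighted sums of binned data achieve that accuracy. This is a density version of Hampel's (1974) problem of minimizing error subject to a bound on influence.

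Without the constraint, the exact minimax risk over Sobolev balls is given by Pinsker's (1980) bound; see Efroimovich and Pinsker (1982) and Schipper (1996) for densities. The closest work with a constraint is that of Chakraborty et al. (2026), who formulated minimax estimation subject to stability. They obtained an exact risk for a bounded scalar mean, sharp rates for other mean problems, and rates up to logarithms for pointwise regression. Kim and Scott (2012) studied the influence function of a particular robust kernel estimator. Liu and Gao (2019) found minimax rates under contamination, which is a different requirement.

In Sec. 2, we define the polygons and two measures of sensitivity. In Sec. 3, we give the exact constrained minimax risk and weights that attain it. In Sec. 4, we show that full efficiency is compatible with bounded sensitivity only when $d\le2$, and we determine the order of the loss in higher dimensions. That Pinsker's kernel is not integrable for $d\ge3$ is classical Fourier analysis (Bochner, 1936). The new points are that no estimator, however nonlinear, can avoid this obstruction, and that the loss can be determined sharply. Sec. 5 gives a numerical comparison. The proofs are in the Appendix.

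## 2. Frequency Polygons and Their Sensitivity

Let $X=(X_1,\dots,X_n)$ be a random sample from a density $f$ on $\mathbb R^d$. For a bin width $b$ and $k\in\mathbb Z^d$, let $n_k$ be the number of observations in $b(k+[-\frac12,\frac12)^d)$. Put $T(x)=\prod_i(1-|x_i|)_+$. Given finitely many real weights $w_j$, $j\in\mathbb Z^d$, with sum 1, the frequency polygon is

$$
\hat f_w(x)=\frac1{nb^d}\sum_k T(x/b-k)\sum_j w_jn_{k-j}. \tag{1}
$$

For $d=1$ this is the midpoint polygon of Deng et al. (2014), with signed weights allowed. For $d>1$ the interpolation is the linear blend described in Scott (1992). Under linear binning, $n_k$ is replaced by $\sum_iT(X_i/b-k)$.

An *estimator* is any jointly measurable real function $\hat f(x;X)$. Its *sensitivity* is

$$
\gamma(\hat f)=\frac n2\sup\|\hat f(\cdot;X)-\hat f(\cdot;X')\|_1,
$$

where the supremum is over pairs of samples that differ in one observation. Under either binning rule, $\gamma(\hat f_w)\le\sum_j|w_j|$.

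Write $\varphi_g(t)=\int g(x)e^{it\cdot x}dx$, $R(g)=\int g^2$, and $\mathrm{MISE}_f(\hat f)=E_fR(\hat f-f)$. We use the following assumptions throughout.

**(A1)** The symbol $a$ is even, positive and infinitely differentiable on $\mathbb R^d\setminus\{0\}$, and $a(st)=s^\beta a(t)$ for $s\ge0$, where $\beta>0$.

**(A2)** Either $1<\Lambda\le\infty$, or $\Lambda=1$ and $\beta\le2$.

For $L>0$, the Sobolev ball $\mathcal S(L)$ consists of the square integrable densities with

$$
\|f\|_a^2=(2\pi)^{-d}\int a(t)^2|\varphi_f(t)|^2dt\le L.
$$

The *isotropic* case is $a(t)=|t|^\beta$. For $d=1$ and $\beta=2$ it gives the familiar condition $R(f'')\le L$.

We also use a weaker measure of sensitivity. Let $X^{(i)}$ be the sample with $X_i$ replaced by an independent copy. The *mean sensitivity* is

$$
\bar\gamma(\hat f)=\sup_{f\in\mathcal S(L)}\frac12\sum_{i=1}^nE_f\|\hat f(\cdot;X)-\hat f(\cdot;X^{(i)})\|_1 .
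$$

Clearly $\bar\gamma\le\gamma$. Define

$$
M_n(\Lambda)=\inf_{\gamma(\hat f)\le\Lambda}\ \sup_{f\in\mathcal S(L)}\mathrm{MISE}_f(\hat f),
$$

and define $\bar M_n(\Lambda)$ in the same way with $\bar\gamma$. The estimators may depend on $a$ and $L$. The unconstrained minimax risk is $M_n(\infty)$. All limits in $n$ are taken with $d$, $a$, $L$ and $\Lambda$ fixed.

## 3. The Minimax Weights

Call a real function $K\in L_2(\mathbb R^d)$ *feasible* if $|1-\varphi_K|\le a$ almost everywhere, and put

$$
V(\Lambda)=\min\{R(K):K\text{ feasible},\ \|K\|_1\le\Lambda\}. \tag{2}
$$

This is a convex problem that does not involve $n$. By Lemma A.1, it has a minimizer $K_\Lambda$. For $\Lambda=\infty$, pointwise minimization of $|\varphi_K|$ gives Pinsker's kernel $K_*$, with

$$
\varphi_{K_*}=(1-a)_+ .
$$

**Theorem 3.1.** *Under (A1) and (A2), as $n\to\infty$,*

$$
M_n(\Lambda)\sim\bar M_n(\Lambda)\sim\frac{2\beta+d}{d}\,L^{d/(2\beta+d)}\left(\frac{d\,V(\Lambda)}{2\beta n}\right)^{2\beta/(2\beta+d)}. \tag{3}
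$$

*If $\Lambda<\infty$ and the bin widths satisfy $b^{\min(\beta,2)}=o(n^{-\beta/(2\beta+d)})$, then (3) is attained, under either binning rule, by polygons (1) with $\sum_j|w_j|\le\Lambda$. These polygons can be corrected to probability densities without increasing their risk or sensitivity.*

The weights are obtained by linearly binning the kernel:

$$
w_j=\int h_n^{-d}K_\Lambda(y/h_n)\,T(y/b-j)\,dy,\qquad h_n=\left(\frac{d\,V(\Lambda)}{2\beta Ln}\right)^{1/(2\beta+d)}. \tag{4}
$$

To leave finitely many weights, those outside a sufficiently large cube are added to $w_0$.

**Remark 3.1** (Worst-case and mean sensitivity). The lower bound in (3) restricts only the average effect of resampling one observation from the true density. The attaining estimators obey the bound for every sample and every replacement. Thus an estimator gains nothing, to first order, by being unstable on exceptional samples.

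**Remark 3.2** (Nonnegative weights). An integrable feasible kernel has integral 1. For $\Lambda=1$ it is therefore nonnegative, and for $a(t)=|t|^2$ problem (2) reduces to that of Epanechnikov (1969); see Sec. 5. For $d=1$, the right-hand side of (3) is then $\frac54(L/n^4)^{1/5}\times0.3491$, with the constant rounded. The value $C(7)=0.3527$ of Deng et al. (2014) exceeds this constant by about 1%.

## 4. The Price of Bounded Sensitivity

By Theorem 3.1, the price of the constraint is

$$
D(\Lambda)=\lim_{n\to\infty}\frac{M_n(\Lambda)}{M_n(\infty)}=\left(\frac{V(\Lambda)}{V(\infty)}\right)^{2\beta/(2\beta+d)}. \tag{5}
$$

The ratio $V(\Lambda)/V(\infty)$ is the asymptotic factor by which the sample size must grow to offset the constraint.

### 4.1. Fixed Dimension

We write $\asymp$ when the ratio of two quantities lies between positive constants.

**Theorem 4.1.** *Assume (A1) and (A2). The constants below depend only on $d$ and $a$.*

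*(i) If $d\le2$, then $\|K_*\|_1<\infty$, and $D(\Lambda)=1$ if and only if $\Lambda\ge\|K_*\|_1$.*

*(ii) If $d=3$, there are $c,C>0$ such that $ce^{-C\Lambda}\le D(\Lambda)-1\le Ce^{-c\Lambda}$ for $2\le\Lambda<\infty$. In the isotropic case, on the same range,*

$$
D(\Lambda)-1\asymp\exp\left(-\frac{3\pi^2}{4\beta}\Lambda\right).
$$

*(iii) If $d\ge4$, then $D(\Lambda)-1\asymp\Lambda^{-6/(d-3)}$ for $2\le\Lambda<\infty$.*

Call a sequence of estimators *efficient* if its maximum MISE over $\mathcal S(L)$ is asymptotic to $M_n(\infty)$.

**Corollary 4.1.** *Assume (A1). If $d\le2$, there is an efficient sequence of frequency polygons with bounded sensitivity. If $d\ge3$, every efficient sequence of estimators satisfies $\bar\gamma(\hat f_n)\to\infty$.*

The first assertion follows by taking $\Lambda=\max\{2,\|K_*\|_1\}$ in Theorem 3.1. For the second, suppose that $\bar\gamma(\hat f_n)\le\Lambda$ along a subsequence, for some finite $\Lambda\ge2$. The maximum risk there is at least $\bar M_n(\Lambda)\sim D(\Lambda)M_n(\infty)$, and $D(\Lambda)>1$.

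**Remark 4.1** (Unknown smoothness). In no dimension can a sequence with bounded $\gamma$ be efficient over isotropic balls of all orders. Otherwise $\|K_*\|_1$ would be bounded in $\beta$, by (14) in the Appendix. As $\beta\to\infty$, the function $(1-|t|^\beta)_+$ tends in $L_2$ to the indicator of the unit ball. By Fatou's lemma, this indicator would agree almost everywhere with the Fourier transform of an integrable function. That is impossible, since such a transform is continuous.

### 4.2. High Dimension

The next result shows that the loss becomes large as the dimension grows.

**Theorem 4.2.** *Let $a(t)=|t|^\beta$. There are $c,C>0$, depending only on $\beta$, such that for all $d\ge1$ and $2\le\Lambda<\infty$,*

$$
c\,\max\left\{1,\frac d{\log\Lambda}\right\}^{\beta}\le D(\Lambda)\le C\,\max\left\{1,\frac d{\log\Lambda}\right\}^{\beta}.
$$

**Remark 4.2** (Exponential sensitivity). For $\Lambda_d\ge2$, the limiting ratio $D(\Lambda_d)$ stays bounded as $d\to\infty$ if and only if $\liminf d^{-1}\log\Lambda_d>0$. Thus coming within a constant factor of Pinsker's bound requires sensitivity exponential in $d$. A fixed bound $\Lambda\ge2$ costs a factor of order $d^\beta$.

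## 5. Numerical Comparison

For $a(t)=|t|^2$, both ends of the trade-off are explicit. A feasible kernel with $\|K\|_1\le1$ is a probability density. Letting $t\to0$ along each axis and using Fatou's lemma gives $\int|x|^2K\le2d$.

Let $K_E(x)=c_d\{2(d+4)-|x|^2\}_+$ be the spherical Epanechnikov density. Its covariance matrix is twice the identity, so it is feasible. Moreover,

$$
\int K_E(K-K_E)\ge c_d\int\{2(d+4)-|x|^2\}(K-K_E)\ge0,
$$

so $V(1)=R(K_E)$. Direct integration gives

$$
\frac{V(1)}{V(\infty)}=\Gamma(d/2+2)^2\left(\frac2{d+4}\right)^{d/2}.
$$

**Table 1.** Asymptotic cost of sensitivity 1 relative to no constraint, for $a(t)=|t|^2$

| $d$ | 1 | 2 | 3 | 4 | 6 | 10 | 20 |
|---|---|---|---|---|---|---|---|
| Risk ratio $D(1)$ | 1.09 | 1.21 | 1.35 | 1.50 | 1.84 | 2.66 | 5.43 |
| Sample size ratio | 1.12 | 1.33 | 1.69 | 2.25 | 4.61 | 30.8 | $2.57\times10^4$ |

For $d\le2$, a finite amount of negative weight removes the whole loss in Table 1. For $d\ge3$, no estimator with bounded sensitivity does so.

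## Appendix

The letters $c$ and $C$ denote positive constants that may change from line to line. Assumption (A1) implies $a(t)\asymp|t|^\beta$.

**Lemma A.1.** *Under (A1) and (A2), the minimum in (2) is finite and attained, and $V$ is right-continuous at finite $\Lambda$. In the isotropic case, $V(2)^{1/d}$ is bounded by a constant depending only on $\beta$.*

**Proof.** We use extrapolation in the manner of Schucany and Sommers (1977). Put $m_0=\lceil\beta/2\rceil$. For $\lambda>1$, take the nodes $s_1=1$ and $s_i=(i-1)\lambda$, $2\le i\le m_0$, and put $c_i=\prod_{l\ne i}s_l/(s_l-s_i)$. By Lagrange interpolation at zero, $\sum c_i=1$ and $\sum c_is_i^j=0$ for $1\le j<m_0$.

As $\lambda\to\infty$, $c_1\to1$ and the other $c_i$ tend to zero. Under (A2) we can therefore arrange that $\sum|c_i|\le\Lambda$. The kernel with transform $\varphi(t)=\sum c_ie^{-s_i|t|^2}$ then has $L_1$ norm at most $\Lambda$, and

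$$
|1-\varphi(t)|\le C\min\{1,|t|^{2m_0}\}\le C|t|^\beta,\qquad|\varphi(t)|\le Ce^{-|t|^2},
$$

with $C$ independent of $d$. A dilation makes it feasible. In the isotropic case the dilation does not depend on $d$, which gives the last assertion.

The set of feasible kernels and the sets $\{K:\|K\|_1\le\Lambda\}$ are convex and closed in $L_2$, hence weakly closed. Weak compactness of balls and weak lower semicontinuity of $R$ give a minimizer. The same argument, applied to minimizers for $\Lambda_m\downarrow\Lambda$, gives right-continuity. □

### Proof of Theorem 3.1: upper bound

Let $\Lambda<\infty$ and $H=h_n^{-d}K_\Lambda(\cdot/h_n)$. First use all the weights (4). Since the integer translates of $T$ sum to 1, we have $\sum w_j=1$ and $\sum|w_j|\le\Lambda$.

Each observation contributes to $n\hat f_w$ a translate, or a convex combination of translates, of $W=b^{-d}\sum_jw_jT(\cdot/b-j)$. Two applications of Jensen's inequality give $R(W)\le b^{-d}\sum w_j^2\le R(H)$. Hence the integrated variance is at most $V(\Lambda)/(nh_n^d)$.

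Let $\bar f_k$ be the expected $k$th bin count divided by $nb^d$. Then

$$
E_f\hat f_w(x)=\int H(y)U_yf(x)\,dy,\qquad U_yf(x)=\sum_{k,j}T(x/b-k)T(y/b-j)\bar f_{k-j}.
$$

Under either binning rule, $U_yf(x)=\int f(x-y+z)p_{x,y}(z)dz$. Here $p_{x,y}$ is a probability density with mean zero, bounded by $b^{-d}$ and supported in $[-3b,3b]^d$. Minkowski's inequality, used directly and after a Taylor expansion, gives

$$
\|U_yg-g(\cdot-y)\|_2\le C\min\{\|g\|_2,\ b^2\|\nabla^2g\|_2\}.
$$

Split $f$ at frequency $|t|=1/b$. Apply the first bound to the high-frequency part and the second to the low-frequency part, using $|\varphi_f|\le1$ when $\beta>2$. This gives, uniformly over $\mathcal S(L)$,

$$
\|E_f\hat f_w-H*f\|_2\le C\Lambda b^{\min(\beta,2)}=o(h_n^\beta).
$$

Feasibility gives $R(H*f-f)\le Lh_n^{2\beta}$. The maximum risk is therefore at most $(1+o(1))\{Lh_n^{2\beta}+V(\Lambda)/(nh_n^d)\}$, and the expression in braces is the right-hand side of (3).

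Now move the weights with $|j|_\infty>q$ to $w_0$. This does not increase $\sum|w_j|$, and it changes the estimate in $L_2$ by at most $2b^{-d/2}\sum_{|j|_\infty>q}|w_j|$. For large enough $q=q_n$, the change is $o(h_n^\beta)$.

To obtain a density, we use the correction of Glad et al. (2003). Replace $u=\hat f_w$ by $g=(u-\xi)_+$, where $\xi\ge0$ is chosen so that $\int g=1$. Since $u-g\le\xi$, with equality where $g>0$, we have $\int(u-g)(f-g)\le0$. Thus $R(g-f)\le R(u-f)$.

For two estimates $u_1,u_2$ with $\xi_1\ge\xi_2$, we have $(g_1-g_2)_+\le(u_1-u_2)_+$. Both differences integrate to zero, so $\|g_1-g_2\|_1\le\|u_1-u_2\|_1$. Hence the sensitivity does not increase.

Finally, the case $\Lambda=\infty$ follows because $V(\Lambda)\to V(\infty)$ as $\Lambda\to\infty$. This is shown in Step 1 of the proof of Theorem 4.1, which concerns only problem (2). □

### Proof of Theorem 3.1: lower bound

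Since $\bar M_n\le M_n$, it suffices to bound $\bar M_n$. We show that the influence function of an estimator, averaged over a prior and over locations, converges along a subsequence to a kernel that inherits both its risk bound and its sensitivity bound. The nearly Gaussian prior follows Pinsker (1980). The integration by parts is that of the van Trees inequality (Gill and Levit, 1995), and the use of the derivative of the bias is in the spirit of Brown and Low (1991).

*Step 1: Duality.* Put $A(K)=\operatorname{ess\,sup}|1-\varphi_K|^2/a^2$. Replacing $K$ by $s^{-d}K(\cdot/s)$ multiplies $A$ by $s^{2\beta}$, multiplies $R$ by $s^{-d}$, and preserves $\|K\|_1$. Hence

$$
P(\Lambda):=\inf_{\|K\|_1\le\Lambda}\{A(K)+R(K)\}=\frac{2\beta+d}d\left(\frac{d\,V(\Lambda)}{2\beta}\right)^{2\beta/(2\beta+d)}.
$$

Put $h=(nL)^{-1/(2\beta+d)}$, so that $Lh^{2\beta}=1/(nh^d)$. We must show that $\liminf nh^d\bar M_n(\Lambda)\ge P(\Lambda)$.

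Fix $0<M<P(\Lambda)$. If $\Lambda<\infty$, use Lemma A.1 to choose $\Lambda'>\Lambda$ with $M<P(\Lambda')$. Otherwise put $\Lambda'=\infty$. We have

$$
A(K)=\sup_\sigma\int\sigma|1-\varphi_K|^2,
$$

where $\sigma$ ranges over the nonnegative functions in $C_c^\infty(\mathbb R^d\setminus\{0\})$ with $\int a^2\sigma\le1$.

The set $\{K:\|K\|_1\le\Lambda',\ R(K)\le M\}$ is convex and weakly compact. The functional $\int\sigma|1-\varphi_K|^2+R(K)$ is convex and weakly lower semicontinuous in $K$, and affine in $\sigma$. Under these conditions, the minimax theorem of Fan (1953) allows the minimum and supremum to be interchanged. So there is a single $\sigma$ such that

$$
\int\sigma|1-\varphi_K|^2+R(K)\ge M\quad\text{for all real }K\in L_2\text{ with }\|K\|_1\le\Lambda'. \tag{6}
$$

For $R(K)>M$, this inequality is trivial.

*Step 2: The prior.* Fix a small $\eta>0$, and put $Q=[-\eta,1+\eta]^d$ and $Q_0=[2\eta,1-2\eta]^d$. Choose a smooth $\zeta\ge0$, supported in $Q$, whose integer translates sum to 1. Then $\zeta=1$ on $Q_0$, $R(\zeta)\le1$, and $\int\zeta(x)e^{2\pi ik\cdot x}dx=0$ for $k\in\mathbb Z^d\setminus\{0\}$.

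Let $f_0$ be a smooth, compactly supported density equal to $(1+3\eta)^{-d}$ on $Q$. The dilation $f\mapsto s^df(s\,\cdot)$ multiplies $\|f\|_a^2$ by $s^{2\beta+d}$, multiplies the loss by $s^d$, and preserves sensitivities. Thus $nh^d\bar M_n(\Lambda)$ does not depend on $L$. We may therefore take $L$ so large that $\|f_0\|_a\le\eta\sqrt L$.

For $k\in\mathbb Z^d$, set

$$
t_k=2\pi hk,\qquad\tau_k^2=(1-3\eta)^2Lh^{2\beta}(2\pi h)^d\sigma(t_k).
$$

Only finitely many $\tau_k$ are nonzero, and for these $|k|\asymp1/h$. For a vector $z=(z_{k1},z_{k2})_k$ indexed by these $k$, define

$$
Z_z(x)=\sum_k\tau_k\{z_{k1}\cos(2\pi k\cdot x)+z_{k2}\sin(2\pi k\cdot x)\},\qquad f_z=f_0+\zeta Z_z .
$$

Each $f_z$ has integral 1.

Let $z$ be standard normal. By (A1) and dominated convergence, $\|\zeta e^{2\pi ik\cdot x}\|_a^2/a(2\pi k)^2\to R(\zeta)$ as $|k|\to\infty$. A Riemann sum then gives

$$
\limsup E\|\zeta Z_z\|_a^2\le(1-3\eta)^2L .
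$$

For an integer $l\ge\beta$, we have $a(t)\le Ch^{-\beta}(1+|ht|^l)$. Since $Z_z$ has degree $O(1/h)$, the Leibniz rule and Parseval's identity give the first bound below, and the Cauchy–Schwarz inequality gives the second:

$$
\|\zeta Z_z\|_a\le Ch^{-\beta}|z|\max_k\tau_k\le Ch^{d/2}|z|,\qquad\|Z_z\|_\infty\le Ch^\beta|z|. \tag{7}
$$

By (7) and the Gaussian Poincaré inequality, $\|\zeta Z_z\|_a$ has variance $O(h^d)$. By Bernstein's inequality, $\|Z_z\|_\infty$ is at most twice the maximum of $|Z_z|$ over a grid of $O(h^{-d})$ points. Each value is normal with variance $O(h^{2\beta})$, so $E\|Z_z\|_\infty=O(h^\beta\sqrt{\log(1/h)})$. Consequently the set

$$
G=\{z:\|\zeta Z_z\|_a\le(1-2\eta)\sqrt L,\ \ \|Z_z\|_\infty\le\tfrac12\eta(1+3\eta)^{-d}\}
$$

has probability $1-\epsilon_n$, where $\epsilon_n\to0$.

Let $\phi$ be the standard normal density, put $\chi(z)=(1-\operatorname{dist}(z,G))_+$, and take the prior density $p=\chi^2\phi/\int\chi^2\phi$. By (7), for large $n$ and all $z$ in the support of $p$,

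$$
f_z\in\mathcal S(L),\qquad f_z\ge\kappa:=(1-\eta)(1+3\eta)^{-d}\ \text{ on }Q.
$$

We have $|\nabla\chi|\le1$, and $\nabla\chi=0$ almost everywhere on $G$. For every unit vector $e$, it follows that

$$
\int_{p>0}\frac{(\partial_ep)^2}{p}\le\frac{\int\{2\partial_e\chi-(e\cdot z)\chi\}^2\phi}{\int\chi^2\phi}\le J_n:=\frac{(1+2\sqrt{\epsilon_n})^2}{1-\epsilon_n}\to1 .
$$

Integration by parts and the Cauchy–Schwarz inequality now give, for every real polynomial $B$,

$$
\left|\int(\nabla B)\,p\right|^2\le J_n\int B^2p. \tag{8}
$$

*Step 3: The averaged influence function.* For each $n$, let $\hat f$ satisfy $\bar\gamma(\hat f)\le\Lambda$ and have finite maximum risk $\rho_n$. Averaging over permutations of the sample increases neither quantity, so we assume that $\hat f$ is symmetric. Define

$$
I_z(y,x)=n\{E_{f_z}[\hat f(x)\mid X_1=y]-E_{f_z}\hat f(x)\},\qquad I(y,x)=\int I_z(y,x)p(z)\,dz .
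$$

Projection onto sums of functions of single observations (Hájek, 1968) gives

$$
\operatorname{Var}_{f_z}\hat f(x)\ge\frac1n\int I_z(y,x)^2f_z(y)\,dy. \tag{9}
$$

The perturbations in $f_z$ are bounded by multiples of $f_0$, and $\hat f$ has finite risk at $f_0$. Hence, for almost every $x$, the bias $B(z)=E_{f_z}\hat f(x)-f_z(x)$ is a polynomial in $z$. If $v$ is the derivative of $f_z$ with respect to one coordinate of $z$, the corresponding derivative of $B$ is $\int I_z(y,x)v(y)dy-v(x)$.

Apply (8) to the bias, combining the sine and cosine coordinates, and apply Jensen's inequality to (9). Since the maximum risk is at least the Bayes risk,

$$
\rho_n\ge\int_{Q_0}\left[\frac1{J_n}\sum_k\tau_k^2\left|1-\int I(y,x)\zeta(y)e^{2\pi ik\cdot(y-x)}dy\right|^2+\frac\kappa n\int_QI(y,x)^2dy\right]dx .
$$

Now average over locations by setting

$$
\bar K_n(u)=\frac{h^d}{|Q_0|}\int_{Q_0}I(x+hu,x)\,\zeta(x+hu)\,dx .
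$$

Another application of Jensen's inequality gives

$$
nh^d\rho_n\ge|Q_0|\left[\frac{(1-3\eta)^2}{J_n}(2\pi h)^d\sum_k\sigma(t_k)|1-\varphi_{\bar K_n}(t_k)|^2+\kappa R(\bar K_n)\right]. \tag{10}
$$

We may assume that $\liminf nh^d\rho_n<\infty$. Pass to a subsequence that attains this lower limit and along which $\bar K_n$ converges weakly in $L_2$ to some $K$.

*Step 4: The sensitivity of the limit.* This step is needed only when $\Lambda<\infty$. By the definition of $\bar\gamma$ and Jensen's inequality,

$$
\iint\|I_z(y,\cdot)-I_z(y',\cdot)\|_1f_z(y)f_z(y')\,dy\,dy'\le2\Lambda .
$$

Since $\int I_z(y',x)f_z(y')dy'=0$, we also have $\int\|I_z(y,\cdot)\|_1f_z(y)dy\le2\Lambda$. Averaging over $z$ gives

$$
\int_Q\int_Q\|I(y,\cdot)-I(y',\cdot)\|_1\,dy\,dy'\le\frac{2\Lambda}{\kappa^2},\qquad\int_Q\|I(y,\cdot)\|_1\,dy\le\frac{2\Lambda}\kappa. \tag{11}
$$

Fix $s>0$ and put $\ell(y,y')=\int_{|x-y|\le sh}|I(y',x)|dx$. If $|y-y'|>2sh$, the balls around $y$ and $y'$ are disjoint, so

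$$
\ell(y,y)+\ell(y',y')\le\|I(y,\cdot)-I(y',\cdot)\|_1+\ell(y,y')+\ell(y',y).
$$

Integrate over such pairs in $Q\times Q$. By (11), the last two terms contribute $O(h^d)$. Therefore

$$
2\{|Q|-O(h^d)\}\int_Q\ell(y,y)\,dy\le2\Lambda/\kappa^2+O(h^d).
$$

Also $\int_{|u|\le s}|\bar K_n|\le|Q_0|^{-1}\int_Q\ell(y,y)dy$. Take the weak limit and then let $s\to\infty$. For small enough $\eta$, this gives

$$
\|K\|_1\le\frac{\Lambda}{\kappa^2|Q_0|}\le\Lambda'. \tag{12}
$$

*Step 5: The bias of the limit.* For $g\in C_c^\infty(\mathbb R^d)$, Poisson summation gives

$$
(2\pi h)^d\sum_kg(t_k)\varphi_{\bar K_n}(t_k)=\int\bar K_n(u)\sum_{j\in\mathbb Z^d}\varphi_g(u+j/h)\,du .
$$

The support of $\bar K_n$ lies in $|u|_\infty\le(1-\eta)/h$. There $|u+j/h|_\infty\ge\eta|j|_\infty/h$, so the sum over $j\ne0$ is uniformly smaller than any power of $h$. Moreover, $\|\bar K_n\|_1=O(h^{-d/2})$ by the Cauchy–Schwarz inequality. The displayed expression therefore tends to $\int K\varphi_g=\int g\varphi_K$.

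For a smooth complex function $\theta$, use the inequality $|v|^2\ge2\operatorname{Re}(v\bar\theta)-|\theta|^2$ with $v=1-\varphi_{\bar K_n}$, and take $g=\sigma\bar\theta$. Then let $\theta$ tend to $1-\varphi_K$ in $L_2(\sigma\,dt)$. We obtain

$$
\liminf\,(2\pi h)^d\sum_k\sigma(t_k)|1-\varphi_{\bar K_n}(t_k)|^2\ge\int\sigma|1-\varphi_K|^2. \tag{13}
$$

Combining (6), (10), (12), (13) and the weak lower semicontinuity of $R$ gives

$$
\liminf nh^d\rho_n\ge|Q_0|\min\{(1-3\eta)^2,\kappa\}\,M .
$$

The same bound holds for $\liminf nh^d\bar M_n(\Lambda)$, which does not depend on $L$. Letting $\eta\downarrow0$ and then $M\uparrow P(\Lambda)$ completes the proof. □

### Proof of Theorem 4.1

Put $\Delta=V(\Lambda)-V(\infty)$. By (5) and Lemma A.1, $D(\Lambda)-1\asymp\Delta$ for $\Lambda\ge2$.

A feasible $K$ satisfies $\operatorname{Re}\varphi_K\ge\varphi_{K_*}$ wherever $\varphi_{K_*}>0$. Hence $\int K_*(K-K_*)\ge0$, and so

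$$
R(K_\Lambda-K_*)\le\Delta. \tag{14}
$$

In particular, $\Delta=0$ if and only if $\|K_*\|_1\le\Lambda$. Write $N(\rho)=\int_{|x|\le\rho}|K_*|$.

*Step 1: Upper bounds.* Choose a smooth $\Phi$ with $\Phi(u)=u_+$ for $|u|\ge1$ and $u_+\le\Phi(u)\le1$ for $|u|\le1$. For $0<\delta\le1/2$, let $H_\delta$ have Fourier transform $\delta\,\Phi((1-a)/\delta)$.

This transform lies between $(1-a)_+$ and 1, so $H_\delta$ is feasible. It differs from $(1-a)_+$ only on the shell $|1-a|\le\delta$. The shell has volume $O(\delta)$, and both transforms are at most $\delta$ there. Thus

$$
R(H_\delta)-R(K_*)\le C\delta^3,\qquad R(H_\delta-K_*)\le C\delta^3. \tag{15}
$$

The function $H_{1/2}$ is integrable. Indeed, up to a member of $C_c^\infty$, its transform is $-\sum_{j\ge0}2^{-j\beta}(a\psi_0)(2^jt)$, where $\psi_0$ is a smooth annular function generating a dyadic partition of unity. The $j$th term is the transform of a function with $L_1$ norm $C2^{-j\beta}$.

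The transform of $H_\delta-H_{1/2}$ is smooth and supported in $\{1/2\le a\le3/2\}$. Its derivatives of order $l=d+2$ are $O(\delta^{1-l})$ on the shell and $O(1)$ elsewhere. Plancherel's theorem gives $\int|x|^{2l}(H_\delta-H_{1/2})^2\le C\delta^{3-2l}$. This bound, (15), and the Cauchy–Schwarz inequality give

$$
\int_{|x|>1/\delta}|H_\delta-H_{1/2}|+\int_{|x|\le2/\delta}|H_\delta-K_*|\le C\delta^{(3-d)/2}. \tag{16}
$$

By (16), the integral of $|K_*-H_{1/2}|$ over $2^j<|x|\le2^{j+1}$ is $O(2^{j(d-3)/2})$. Summing over $j$ shows that $N(\rho)$ is bounded for $d\le2$, is $O(\log\rho)$ for $d=3$, and is $O(\rho^{(d-3)/2})$ for $d\ge4$. This proves (i).

Inequality (16) also gives

$$
\|H_\delta\|_1\le N(1/\delta)+C+C\delta^{(3-d)/2}. \tag{17}
$$

By (15) and (17), $V(\Lambda)\to V(\infty)$ as $\Lambda\to\infty$. For large $\Lambda$, take $\delta=e^{-c\Lambda}$ if $d=3$ and $\delta=C\Lambda^{-2/(d-3)}$ if $d\ge4$. Then $\|H_\delta\|_1\le\Lambda$ and $\Delta\le C\delta^3$, which gives the general upper bounds in (ii) and (iii).

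*Step 2: Lower bounds.* Let $d\ge3$. Since $t\cdot\nabla a=\beta a$, the set $\{a=1\}$ is a smooth compact hypersurface. At a point $t_0$ of it farthest from the origin, all principal curvatures are nonzero.

Rotate the coordinates $t=(t',t_d)$ so that $t_0$ lies on the positive $t_d$ axis. Near $t_0$, the set $\{a<1\}$ has the form $\{t_d<g(t')\}$, where $\nabla g(0)=0$ and the Hessian of $g$ at 0 is negative definite. Let $\psi$ be a Schwartz function whose transform is supported in a small neighborhood of $t_0$ and equals 1 near $t_0$.

For $x$ in a narrow cone about the positive $x_d$ axis, repeated integration by parts in $t_d$ gives

$$
(\psi*K_*)(x)=\sum_{j=2}^{d+2}x_d^{-j}\int b_j(t')e^{-i\{t'\cdot x'+g(t')x_d\}}dt'+O(|x|^{-d-2}),
$$

with $b_j\in C_c^\infty$. There is no term with $j=1$ because $1-a$ vanishes on the surface. Also $b_2(0)\ne0$, because it is a nonzero multiple of $\partial_da(t_0)=\beta/|t_0|$.

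The phase has a single nondegenerate critical point near 0, which depends smoothly on $x'/x_d$. By the method of stationary phase (Hörmander, 1983, Theorem 7.7.6), each integral is $O(|x|^{-(d-1)/2})$ uniformly in the cone. For large $|x|$, the integral with $j=2$ has exactly this order. Hence $|(\psi*K_*)(x)|\ge c|x|^{-(d+3)/2}$ for large $x$ in the cone.

On the other hand, $\|\psi*K_\Lambda\|_1\le C\Lambda$, and $\|\psi*(K_\Lambda-K_*)\|_2\le C\sqrt\Delta$ by (14). Integrating over $|x|\le\rho$ gives, for large $\rho$,

$$
\Lambda+\rho^{d/2}\sqrt\Delta\ \ge\ \begin{cases}c\log\rho,&d=3,\\ c\rho^{(d-3)/2},&d\ge4.\end{cases}
$$

Choose $\rho$ so that the right-hand side equals $2\Lambda$. Then $\Delta\ge\Lambda^2\rho^{-d}$, which gives the general lower bounds for large $\Lambda$.

*Step 3: The isotropic case with $d=3$.* With $s=|x|$, two integrations by parts give

$$
K_*(x)=\frac1{2\pi^2s}\int_0^1(u-u^{1+\beta})\sin(us)\,du=-\frac{\beta\sin s}{2\pi^2s^3}+O(s^{-3-\min(\beta,1)}).
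$$

Since $|\sin s|$ has mean $2/\pi$,

$$
N(\rho)=\frac{4\beta}{\pi^2}\log\rho+O(1).
$$

By (14), $N(\rho)\le\Lambda+C\rho^{3/2}\sqrt\Delta$. Choose $\rho$ with $N(\rho)=\Lambda+1$. Then $\rho\asymp\exp\{\pi^2\Lambda/(4\beta)\}$ and $\Delta\ge c\rho^{-3}$.

Conversely, (17) gives $\|H_\delta\|_1\le\Lambda$ for $\delta=C\exp\{-\pi^2\Lambda/(4\beta)\}$ and large $\Lambda$. Then (15) gives the matching upper bound.

All these bounds extend from large $\Lambda$ to $\Lambda\ge2$ after a change of constants, because $\Delta$ is nonincreasing in $\Lambda$ and finite at $\Lambda=2$. □

### Proof of Theorem 4.2

Constants now depend only on $\beta$. Let $\omega_d$ be the volume of the unit ball, so that $\omega_d^{1/d}\asymp d^{-1/2}$. Integration in polar coordinates gives

$$
V(\infty)=\frac{\omega_d}{(2\pi)^d}\,\frac{2\beta^2}{(d+\beta)(d+2\beta)},\qquad V(\infty)^{1/d}\asymp d^{-1/2}.
$$

We claim that

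$$
V(\Lambda)^{1/d}\asymp\min\{d,\log\Lambda\}^{-1/2}. \tag{18}
$$

For the lower bound, let $Y$ have independent $N(0,2u/d)$ coordinates. Then $E|Y|^\beta\le Cu^{\beta/2}$ uniformly in $d$. Fix $u=u(\beta)>0$ so that this bound is at most $1/2$. By feasibility,

$$
\int K_\Lambda(x)e^{-u|x|^2/d}dx=E\varphi_{K_\Lambda}(Y)\ge\frac12 .
$$

Put $s=u^{-1}\log(4\Lambda)$. The region $|x|^2>sd$ contributes at most $\Lambda e^{-us}=1/4$ to the integral. On the remaining ball, the Cauchy–Schwarz inequality gives

$$
\frac1{16}\le V(\Lambda)\,\omega_d(sd)^{d/2}.
$$

Hence $V(\Lambda)^{1/d}\ge c(\log\Lambda)^{-1/2}$. Together with $V(\Lambda)\ge V(\infty)$, this is the lower bound in (18).

For the upper bound, put $m_0=\lceil\beta/2\rceil$. The range $2\le\Lambda<9^{m_0}$ is covered by Lemma A.1. Otherwise let

$$
m=\max\{m_0,\ \min(d,\lfloor\log_9\Lambda\rfloor)\}.
$$

Substitute $q=e^{-|t|^2/4}$ into the maximally flat polynomial used by Daubechies (1988):

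$$
\varphi(t)=\sum_{j=m}^{2m-1}\binom{2m-1}{j}q^j(1-q)^{2m-1-j}.
$$

Here $q$ is the transform of a probability density, and $1-q$ is the transform of a signed measure of total variation 2. So $\varphi$ is the transform of a kernel $K$ with $\|K\|_1\le3^{2m-1}\le\Lambda$.

Since $\varphi$ is a binomial tail probability,

$$
0\le\varphi\le4^mq^m,\qquad0\le1-\varphi\le\min\{1,4^m(1-q)^m\}\le\min\{1,|t|^{2m}\}\le|t|^\beta .
$$

Thus $K$ is feasible, and $R(K)\le16^m(2\pi m)^{-d/2}$. Since $m\le m_0d$ and $m\ge c\min\{d,\log\Lambda\}$, this proves (18).

Finally, put $y=\{V(\Lambda)/V(\infty)\}^{1/d}$. By (18), $y^2\asymp\max\{1,d/\log\Lambda\}$, and by (5),

$$
D(\Lambda)=y^{2\beta}\,y^{-4\beta^2/(2\beta+d)}.
$$

Since $1\le y\le C\sqrt d$, the last factor lies between a positive constant and 1. This completes the proof. □
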